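# Iterated Maximum Likelihood in Exponential Families Loses One Dimension at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fit a discrete exponential family by maximum likelihood, simulate a sample of size $n$ from the fit, fit again, and continue. Eventually the maximum likelihood estimate (MLE) fails to exist, and the fit moves to a limiting conditional model in the Barndorff-Nielsen completion. We ask how many dimensions are lost at that moment, or equivalently whether the generic direction of recession is unique up to scale. For every family with finite support we show that, with probability tending to one as $n\to\infty$, dimensions are lost one at a time. The convergence can be extremely slow. The probability that the first loss exceeds one dimension is $(\log n)^{-\gamma+o(1)}$, and we find $\gamma$ exactly. It is an eigenvalue of a finite matrix built from the bounded facets of a polyhedron of normalized directions of recession, and it is infinite when no such polyhedron has a bounded facet. For a quadratic logistic regression with thirty equally spaced design points, $0<\gamma<1/13$.

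## 1. Introduction

Geyer [7] showed how to carry out inference in a discrete exponential family when the MLE does not exist in the conventional sense. One finds a generic direction of recession (GDOR) by linear programming and fits the limiting conditional model (LCM). His confidence intervals then fall into two cases [7, Section 3.16.3]. If the LCM has lost one dimension, the GDOR is unique up to scale and a single one-sided interval suffices. If it has lost more, infinitely many intervals must be combined.

We ask which case occurs when a fit drifts to the boundary by itself. Apply the parametric bootstrap repeatedly, always simulating from the latest fit. The resulting sequence of fits is called the bootstrap chain [13]. It is also the simplest example of a model trained on its own output [14]. The chain is certain to enter an LCM, then an LCM of that LCM, and so on until it is completely degenerate.

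Can it skip a dimension on the way? For finite $n$ it can. We prove that in the limit it never does, whatever the family. The result is borderline, since it rests on the divergence of the harmonic series. The rate is determined by the solution set of the linear program that [7] uses to find a GDOR. Only one point of that set is used in [7], but here its whole shape matters.

## 2. Examples

### 2.1. A Multinomial Example

For the saturated multinomial model the bootstrap chain is the Wright–Fisher chain of population genetics, and a dimension is lost when a category disappears. The counts in two rare categories fluctuate almost independently, so they are unlikely to reach zero in the same generation.

### 2.2. A Four-Point Example

Let the natural statistic take the values $(0,0)$, $(1,0)$, $(0,1)$ and $(t,t)$, where $0<t\le 1/3$. Suppose a sample consists mostly of $(0,0)$, with a small proportion $r$ of $(t,t)$ and nothing else. The MLE exists, but it gives probability only of order $r^{1/(2t)}$ to the two unobserved values. Later samples therefore tend to have the same form. If they keep this form until $(t,t)$ disappears, both dimensions are lost at once. We call $(t,t)$ a trap.

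Roughly speaking, the chance of escaping the trap while $r$ falls from $e^{-k}$ to $e^{-k-1}$ is $\gamma/k$. These chances have a divergent sum, but only about $\log n$ of them are available. Theorem 2 gives the precise statement: both dimensions are lost at once with probability
$$(\log n)^{-2t/(1-2t)+o(1)}.$$
The exponent can be arbitrarily small.

### 2.3. A Logistic Regression Example

Take the quadratic logistic regression of [7, Section 2.2], with design points $1,\dots,30$, and put $n$ subjects at each point. Consider the first bootstrap sample for which the MLE does not exist. The probability that its GDOR is not unique up to scale tends to zero. For all large $n$, however, it is at least $(\log n)^{-1/13}$.

With four equally spaced design points the probability is $(\log n)^{-2+o(1)}$. With design points $0,1,10,20$ it is $(\log n)^{-47/153+o(1)}$. If the quadratic term is dropped, it goes to zero faster than any power of $\log n$. The calculations are in Section 3.5.

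## 3. Theory

The proofs are in the appendix.

### 3.1. The Bootstrap Chain

Consider a full exponential family whose natural statistic has finite support $X\subset\mathbb R^d$, not contained in a hyperplane. Its convex support is $C=\operatorname{conv}X$. The map from the natural parameter $\theta$ to the mean value parameter $\mu$ is a diffeomorphism of $\mathbb R^d$ onto $\operatorname{int}C$. Its derivative is the variance matrix $V$.

The LCM of a face $G$ of $C$ is the family conditioned on $G$. Each $\mu$ in the relative interior $\operatorname{rint}G$ is the mean of exactly one distribution in that LCM. This distribution is the MLE in the completion when the sample mean is $\mu$ [2, 7].

Fix $\mu_0\in\operatorname{int}C$. Given $\mu_j$, let $\mu_{j+1}$ be the mean of $n$ independent draws from the distribution in the completion with mean $\mu_j$. This is the *bootstrap chain*. It is a martingale, it never leaves a face it has entered, and it is eventually absorbed at a vertex.

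Let $N$ be the first $j$ with $\mu_j\in\partial C$. The number of dimensions lost at time $N$ is the codimension of the face with $\mu_N$ in its relative interior. This is also the dimension of the constancy space $\Gamma_{\lim}$ of the LCM.

### 3.2. Normalized Directions of Recession

Let $G$ be a nonempty face of codimension $m\ge2$. Choose affine coordinates in which its affine hull is $\{0\}\times\mathbb R^{d-m}$. Let $A\subset\mathbb R^m$ be the projection of $X\setminus G$ on the first $m$ coordinates. The convex cone $T$ generated by $A$ is pointed and has nonempty interior.

The GDOR for data in $\operatorname{rint}G$ are the vectors $(-u,0)$ with $\langle a,u\rangle>0$ for all $a\in A$. Normalizing them gives the polyhedron
$$Q=\{u\in\mathbb R^m:\langle a,u\rangle\ge1\text{ for all }a\in A\}.\tag{1}$$
In logistic regression, $-Q$ is the set of optimal directions for the linear program of [7, Section 3.13].

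Write $Q_a=\{u\in Q:\langle a,u\rangle=1\}$, and let $A_0$ be the set of $a$ for which $Q_a$ is a facet of $Q$.

### 3.3. Traps

We say $a\in A_0$ is a *trap* of $G$ if $Q_a$ is bounded, which happens if and only if $a\in\operatorname{int}T$. Let $B$ be the set of traps. For $a\in B$, let $U_a$ be uniformly distributed on $Q_a$, and define
$$q(a,b)=\lim_{s\downarrow0}\frac1s\operatorname{pr}\big(\langle b,U_a\rangle\le1+s\big),\qquad b\in A_0\setminus\{a\}.\tag{2}$$
For $f\in\mathbb R^B$, extended by zero to $A_0$, put
$$(\Lambda f)_a=\sum_b q(a,b)(f_b-f_a),\qquad a\in B.\tag{3}$$
Thus $\Lambda$ generates a Markov chain on the bounded facets of $Q$ that is killed on reaching an unbounded one. It does not depend on the choice of coordinates.

**Theorem 1.** *For every trap $a$,*
$$\sum_b q(a,b)\,b=\Big(m-1+\sum_b q(a,b)\Big)a.\tag{4}$$
*The eigenvalues of $-\Lambda$ are real and strictly positive.*

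Let $\gamma(G)$ be the smallest eigenvalue of $-\Lambda$, with $\gamma(G)=\infty$ if $G$ has no trap. Let $\gamma$ be the minimum of $\gamma(G)$ over the faces of codimension at least two.

### 3.4. The Number of Dimensions Lost

**Theorem 2.** *For every full exponential family with finite support and $d\ge2$, and every $\mu_0\in\operatorname{int}C$,*
$$\operatorname{pr}(\text{more than one dimension is lost at time }N)=(\log n)^{-\gamma+o(1)}\tag{5}$$
*as $n\to\infty$. When $\gamma=\infty$, this means decay faster than every power of $\log n$. Moreover, every face $G$ that has a trap satisfies*
$$\operatorname{pr}(\mu_N\in\operatorname{rint}G)\ge(\log n)^{-\gamma(G)+o(1)}.\tag{6}$$

**Corollary 3.** *With probability tending to one, uniformly for $\mu_0$ in compact subsets of $\operatorname{int}C$, the bootstrap chain visits limiting conditional models of every dimension $d-1,d-2,\dots,0$.*

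The exponent depends only on $X$. The base measure of the family plays no part, and neither does an offset.

### 3.5. Calculating the Exponent

Suppose $m=2$ and $A_0=\{b_1,b_2,a\}$, where $a=s_1b_1+s_2b_2$ with $s_i>0$ and $s=s_1+s_2<1$. Then $\langle b_i,U_a\rangle$ is uniform on an interval of length $(1-s)/s_i$ starting at one, so
$$\gamma(G)=s/(1-s).\tag{7}$$
Applying this at the three vertices gives the exponent of Section 2.2.

In logistic regression, one observation is a vector of Bernoulli responses, one at each design point. The elements of $A_0$ are among the projections of the signed rows of the model matrix, because the constraints for single changes of response imply the others in (1).

If the model has an intercept, no vertex has a trap. Indeed, (4) writes a trap as a nonnegative combination of signed rows with coefficients summing to less than one. This is impossible when every intercept coordinate is $\pm1$. Hence $\gamma=\infty$ for simple logistic regression.

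For the quadratic model with four design points $x_i$, the rows satisfy a single linear relation, with coefficients $\kappa_i=1/\prod_{j\ne i}(x_i-x_j)$. An edge of $C$ leaves one design point random. For any ordering $i,j,l$ of the other three, there is such an edge with $s=(|\kappa_i|+|\kappa_j|)/|\kappa_l|$, and it has a trap exactly when $s<1$. The smallest $s$ is $2/3$ for equal spacing and $47/200$ for the design $0,1,10,20$. Now (7) gives the exponents of Section 2.3.

For the design $1,\dots,30$, let $G$ be the edge on which all responses below 15 are zero and all above 15 are one. With $z=x-15$, a direction of recession changes the linear predictor by $zg(z)$, where $g$ is affine. The polyhedron $Q$ is given by $|z|g(z)\ge1$ for $z=-14,\dots,15$, $z\ne0$. Its facets correspond to $z=-14,-1,1,15$, and the traps are $z=1$ and $z=-1$. In that order,
$$-\Lambda=\begin{pmatrix}\tfrac{15}2+\tfrac1{14}&-\tfrac{15}2\\[2pt]-7&7+\tfrac1{13}\end{pmatrix}.$$
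The smallest eigenvalue lies strictly between the row sums $1/14$ and $1/13$.

### 3.6. Comparison with Earlier Theory

Running $n$ steps of the chain per unit time leads to the diffusion with generator
$$\mathcal L=\tfrac12\sum_{i,j}V_{ij}\frac{\partial^2}{\partial\mu_i\,\partial\mu_j}=\tfrac12\operatorname{div}_\theta\big(V^{-1}\nabla_\theta\big).\tag{8}$$
The two forms agree because $\nabla_\theta=V\nabla_\mu$. Jangjoo, Marsili and Roudi [11] study this kind of retraining in exponential families and observe the martingale property and the convergence to absorbing states.

For the Wright–Fisher diffusion, the successive loss of alleles goes back to Kimura [12]. Coron, Méléard and Villemonais [4] prove that extinctions are not simultaneous even when the population size varies. Epstein and Mazzeo [5] and Epstein and Pop [6] develop the boundary theory for a general class of such operators.

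In that class the corners are simple, and two coordinates that vanish at a corner become uncorrelated there. Neither property holds for (8). In a trap those coordinates become perfectly correlated, which is what produces the logarithmic rate. We know of no earlier version of Corollary 3 for general exponential families, and none of Theorem 2.

Three ingredients of our proof are borrowed. The operator (8) is a normalized linearized Monge–Ampère operator, and using its divergence and nondivergence forms together is standard in that subject [3]. Lemma 9 derives local equilibrium from a bound on a Dirichlet form, in the manner of Guo, Papanicolaou and Varadhan [9]. The rates (2) are normalized second derivatives of volume with respect to the positions of facets, which are familiar in convex geometry [10].

## 4. Discussion

For a fit that reaches the boundary by repeated resampling, the simpler of Geyer's two cases is the only one left in the limit. Theorem 2 is a warning against relying on that limit. A power of $\log n$ with exponent below $1/13$ hardly changes over any realistic range of sample sizes. The theorem does not identify the factor hidden in the $o(1)$, so it gives no numerical value at a particular $n$.

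Two other matters are left open. We have not found the rate when $\gamma=\infty$. We have also assumed finite support, which covers logistic regression and multinomial log-linear models but not Poisson sampling.

## Appendix A: Proofs

The letter $c$ denotes positive constants. These, and the constants implied by $\lesssim$ and $\asymp$, depend only on the family unless we say otherwise.

*Proof of Theorem 1.* We have $q(a,b)=0$ unless $Q_a\cap Q_b$ has dimension $m-2$. In that case
$$q(a,b)=\frac{\operatorname{vol}_{m-2}(Q_a\cap Q_b)}{\operatorname{vol}_{m-1}(Q_a)\,|b|\sin\angle(a,b)}.$$
Take any $u_1$ with $\langle a,u_1\rangle=1$. The divergence theorem for the field $u\mapsto u-u_1$ on $Q_a$ gives $m-1=\sum_bq(a,b)(\langle b,u_1\rangle-1)$. Such $u_1$ span $\mathbb R^m$, so (4) holds.

The rates are reversible with respect to the weights $\operatorname{vol}_{m-1}(Q_a)/|a|$. Hence $-\Lambda$ is self-adjoint and nonnegative definite for those weights. If it were singular, some nonempty $B'\subset B$ would have no transitions out of it. Apply to (4) a linear function positive on $A$, with $a$ chosen to maximize it over $B'$. This gives $m-1\le0$, a contradiction. $\square$

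The Perron–Frobenius theorem, applied to each connected component of $B$, now gives vectors $f^+$ and $f^-\neq0$ on $B$ with
$$f^+>0,\quad\Lambda f^+\le-\gamma(G)f^+,\qquad\quad f^-\ge0,\quad\Lambda f^-=-\gamma(G)f^-.\tag{9}$$

### A.1. The Chain and the Diffusion

Let $\mu(t)$ be the diffusion with generator (8), run until the time $\zeta\le\infty$ at which it leaves the compact subsets of $\operatorname{int}C$. It is a bounded martingale, nondegenerate in $\operatorname{int}C$, so it has a limit $\mu(\zeta)\in\partial C$. Write $[f,g]=(\nabla_\mu f)^TV\nabla_\mu g$. A *facet function* is the distance to the hyperplane of a facet of $C$.

**Lemma 4.** *Let $\ell$ be a fixed affine function whose values on $X$ lie in $\{0\}\cup[c_1,c_2]$, and let $0<h\le c_1/2$. The expected time until the diffusion ends or has $\ell\ge h$ is $\lesssim\sqrt{h\ell(\mu_0)}$. The expected number of steps until the chain has $\ell=0$ or $\ell\ge h$ is $\lesssim1+n\sqrt{h\ell(\mu_0)}$. Moreover, with $\varrho=\operatorname{dist}(\mu_0,\partial C)$,*
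$$E\sup_t|\mu(t)-\mu_0|^2\lesssim\sqrt\varrho,\qquad E\max_{j\le N}|\mu_j-\mu_0|^2\lesssim\sqrt\varrho+1/n.$$

*Proof.* While $\ell\le c_1/2$ we have $[\ell,\ell]\ge c_1\ell/2$. So $\mathcal L\sqrt\ell\le-c/\sqrt\ell$, which gives the first claim.

Let $S$ be the average of $n$ independent and identically distributed variables with values in $\{0\}\cup[c_1,c_2]$ and mean $s\in(0,c_1/2]$. Then
$$\sqrt s-E\sqrt S=\frac{E(\sqrt S-\sqrt s)^2}{2\sqrt s}\ge c\min\Big(\sqrt s,\frac1{n\sqrt s}\Big).\tag{10}$$
For $ns\le1$ this holds because $\operatorname{pr}(S=0)\ge c$. For $ns\ge1$, the variance of $S$ is $\asymp s/n$ and its fourth central moment is $\lesssim(s/n)^2$. By the Paley–Zygmund inequality, $|S-s|\ge c\sqrt{s/n}$ with probability at least $c$, and (10) follows.

After the first step, nonzero values of $\ell(\mu_j)$ are at least $c_1/n$. So (10) gives the second claim.

For the last claims, use the smallest facet function and $h=c_1/2$. This nonnegative martingale reaches $h$ with probability $\lesssim\varrho$. Up to that time apply Doob's inequality. $\square$

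We also need the bound
$$|\theta|\lesssim1+\log^+\big(1/\operatorname{dist}(\mu,\partial C)\big).\tag{11}$$
By compactness of the unit sphere, there is $c$ such that the points of $X$ at which $\langle x,\theta\rangle$ is within $c|\theta|$ of its maximum lie in a common facet, for every $\theta\ne0$. The corresponding facet function has mean $\lesssim e^{-c|\theta|}$, which proves (11).

**Lemma 5.** *There is $\alpha\in(0,1/2]$ such that the following hold when the chain and the diffusion start from the same point of $\operatorname{int}C$.*

(a) *If $h:C\to[0,1]$ has Lipschitz constant at most $L$, where $L\ge1$, then $|Eh(\mu_N)-Eh(\mu(\zeta))|\lesssim Ln^{-\alpha/4}$.*

(b) *Let $E_0\subset C$ be closed and at distance at least $n^{-\alpha/2}$ from $\partial C$. The chain comes within $n^{-\alpha}$ of $E_0$ with probability at least $\operatorname{pr}(\text{the diffusion hits }E_0)-O(n^{-\alpha/2})$.*

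*Proof.* Let $u:C\to[0,1]$ satisfy $\mathcal Lu=0$ in an open set $\Omega\subset\operatorname{int}C$. Let $J$ be the first time the chain is within $n^{-\alpha}$ of the complement of $\Omega$.

At distance at least $n^{-\alpha}/4$ from $\partial C$, (11) shows that every point of $X$ has probability at least $cn^{-O(\alpha)}$. Hence $V^{-1}$ and the first two $\mu$-derivatives of $V$ are $\lesssim n^{O(\alpha)}$ there. Change variables linearly to make $V$ the identity at a given point, and rescale by a factor $n^{O(\alpha)}$. The interior Schauder estimates [8, Chapter 6] then give $|\nabla^3u|\lesssim n^{O(\alpha)}$ at distance at least $n^{-\alpha}/2$ from the complement of $\Omega$.

A step of the chain has mean zero, variance $V/n$ and third absolute moment $O(n^{-3/2})$. For small $\alpha$, it exceeds $n^{-\alpha}/2$ with probability smaller than any power of $n$. So before time $J$ the conditional mean change of $u$ in one step is $\lesssim n^{-3/2+O(\alpha)}$ in absolute value. Also $EJ\lesssim n^{1+O(\alpha)}$, since $|\mu_j|^2$ is bounded and has drift $\operatorname{tr}V/n$. For small $\alpha$ we conclude that
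$$|Eu(\mu_J)-u(\mu_0)|\lesssim n^{-1/4}.$$

For (a), take $\Omega=\operatorname{int}C$ and $u(\mu)=E_\mu h(\mu(\zeta))$, and apply Lemma 4 from $\mu_J$. For (b), take $\Omega=\operatorname{int}C\setminus E_0$ and let $u$ be the probability of hitting $E_0$. Facet functions are nonnegative martingales, so $u\le n^{-\alpha/2}$ within $n^{-\alpha}$ of $\partial C$. $\square$

### A.2. Near a Face

Fix $G$ and the coordinates of Section 3.2. Write $\mu=(\xi,\mu')$ and $\theta=(-\eta,\theta')$. If $G$ is a vertex, all conditions on $\mu'$ and $\theta'$ are void.

Let $p_a$ be the probability that the first $m$ coordinates equal $a$, for $a\in A\cup\{0\}$. Those coordinates have mean $\xi=\sum p_aa$ and variance $\sum p_aaa^T-\xi\xi^T$. Such sums always run over $A$.

Let $\ell_j(\xi)$ be the facet functions of the facets containing $G$, and put $r=\sum_j\ell_j$. We call $k=-\log r$ the *depth*.

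**Lemma 6.** *Suppose the diffusion starts with $r=r_0$ small and $\ell_j\le\varrho r_0$ for some $j$. Then $r$ leaves $(r_0/2,2r_0)$ with probability $\lesssim\sqrt\varrho$.*

*Proof.* By Lemma 4, the expected time until this happens or the diffusion ends is $\lesssim\sqrt\varrho\,r_0$. Since $[r,r]\lesssim r$, Chebyshev's inequality gives the claim. $\square$

Fix $M\ge32$. Let $K\to\infty$, and put $w=K/\log K$. Terms $o(1)$ may depend on $M$ and on the parameter $\varepsilon$ introduced below.

Let $O_K$ be the set of points of $G$ at distance more than $\exp(-K/\log^2K)$ from its relative boundary. If $\mu'\in O_K$ and $k\ge K/4$, the conditional mean given $G$ is within $O(r)$ of $\mu'$. By (11) applied to the LCM, $\theta'$ then lies in a ball $\Theta'$ about zero of radius $O(K/\log^2K)$.

Say a point is *near* $G$ if $\theta'\in\Theta'$ and $k\ge K/4$. The ratio $p_a/p_0$ is $e^{-\langle a,\eta\rangle}$ times a function of $\theta'$. So near $G$,
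$$\log p_a=-\langle a,\eta\rangle+o(w).\tag{12}$$

Let $\tau$ be the exit time of the diffusion from
$$D=\{\mu:\ \mu'\in O_K,\ \ K/2<k<(M+1)K,\ \ \ell_j>e^{-w}r\text{ for all }j\}.$$
This set is convex, and its closure lies in $\operatorname{int}C$. For a trap $a$, put
$$R_a=\{\theta:\ \theta'\in\Theta',\ \ K/3\le\langle a,\eta\rangle\le(M+2)K,\ \ \langle b-a,\eta\rangle\ge w\text{ for all }b\in A\setminus\{a\}\}.$$
A *slice* of $R_a$ is obtained by fixing $\theta'$ and $\lambda=\langle a,\eta\rangle$. It is a convex subset of $\lambda Q_a$ of relative volume $1-o(1)$.

**Lemma 7.** *From any start in $D$, we have $E\int_0^\tau dt/r\lesssim MK$. The contribution of the times spent outside $\bigcup_{a\in B}R_a$ is $\lesssim w$.*

*Proof.* The first claim follows from $\mathcal Lk\ge c/r$.

Fix $j$, and put $s=\ell_j/r$, $s_a=\ell_j(a)/r(a)$ and $\omega_a=p_ar(a)/r$. The weights $\omega_a$ sum to one, and $\sum\omega_as_a=s$. Differentiation gives
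$$r[s,s]=\sum\omega_ar(a)(s_a-s)^2,\qquad r\mathcal Ls=-\sum\omega_ar(a)(s_a-s).$$

Let $\Delta_j=\sum\omega_a|s_a-s|$. Among the distinct values of $s_a$, all but one nearest to $s$ are at distance at least $c$ from $s$. That nearest value contributes at most half of $\Delta_j$, because $\sum\omega_a(s_a-s)=0$. Hence
$$r[s,s]\asymp\Delta_j\ge\min_a|s_a-s|,\qquad|\mathcal Ls|\le c_3[s,s].$$

Put $\beta(s)=1/\max(\min_a|s_a-s|,e^{-2w})$, so that $\int_0^1\beta\lesssim w$. Solve $\Psi''=2c_3\Psi'+2\beta$ with $\Psi(0)=\Psi'(0)=0$. Then $0\le\Psi\lesssim w$ on $[0,1]$, and $\mathcal L\Psi(s)\ge\beta(s)[s,s]$. The right side is at least $c/r$ when $\Delta_j\ge e^{-2w}$. So the times at which some $\Delta_j\ge e^{-2w}$ contribute $\lesssim w$.

It remains to show that a point of $D$ with every $\Delta_j<e^{-2w}$ lies in some $R_a$. Let $a$ have the largest weight. Since $\ell_j/r>e^{-w}$, we get $\ell_j(a)>0$ for all $j$, so $a\in\operatorname{int}T$.

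If $b$ is not proportional to $a$, then $\omega_b\lesssim e^{-2w}$, and (12) gives $\langle b-a,\eta\rangle\ge w$. If $b=ta$ with $t\ne1$, then $\langle b-a,\eta\rangle=(t-1)(k+o(w))$. Maximality of $\omega_a$ forces $t>1$, and the same inequality holds.

Thus $\eta/\langle a,\eta\rangle$ is a point of $Q$ at which only the constraint $a$ is active. So $a$ is a trap, and the point lies in $R_a$. $\square$

### A.3. Test Functions

For $\xi\in\mathbb R^m$, let $H(\xi)$ be the minimum of $\langle\xi,u\rangle$ over the vertices $u$ of $Q$. On $T$ this is the minimum over all of $Q$. By linear programming duality it is also the maximum of $\sum c_a$ over representations $\xi=\sum c_aa$ with $c_a\ge0$. In particular $H\asymp r$ on $T$.

There is $\varepsilon_0\in(0,1)$ such that, near $G$,
$$0\le H(\xi)-\sum p_a\le r^{1+\varepsilon_0}.\tag{13}$$
To see this, note that for each $A'\subset A$ the minimum over $Q$ of $\sum_{a\in A'}(\langle a,u\rangle-1)$ is attained at a vertex. So for small $\varepsilon_0$, constraints that are all within $2\varepsilon_0$ of being active at some point of $Q$ are all active at some vertex. Apply this at the point $\eta/\min_a\langle a,\eta\rangle$, and bound the remaining $p_a$ by (12).

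If $G$ has traps, define $H_\pm$ in the same way from the polyhedron
$$\{u:\langle a,u\rangle\ge1\pm\vartheta f^\pm_a\text{ for all }a\in A_0\}.$$
Fix $\vartheta>0$ so small that the right sides are positive, every facet survives, and facets with $q(a,b)>0$ still meet. This is possible because a face of dimension $m-2$ lies in exactly two facets. Then $H_\pm(a)=1\pm\vartheta f_a^\pm$ for $a\in A_0$.

Let $\kappa$ be a smooth even probability density supported in the unit ball, and fix a small $\varepsilon\le\varepsilon_0/8$. For $Z$ equal to $H$ or $H_\pm$, put
$$Z^h(\xi)=\int Z\big(\xi+hr(\xi)z\big)\kappa(z)\,dz,\qquad\bar Z=\frac1{\varepsilon K}\int_{e^{-2\varepsilon K}}^{e^{-\varepsilon K}}Z^h\,\frac{dh}h.$$
These functions are smooth, concave and homogeneous of degree one on $\{r>0\}$, and $\bar Z=Z+O(re^{-\varepsilon K})$. With $\partial_a$ denoting the derivative in direction $a$, it follows that
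$$\mathcal L\bar Z=\tfrac12\sum p_a\partial_a^2\bar Z\le0.\tag{14}$$

**Lemma 8.** (a) *Near $G$ we have $|\mathcal L\bar H|\lesssim1/(\varepsilon K)$. Also $\partial_a\bar H=1+O(e^{-\varepsilon K})$ unless $p_a\lesssim re^{-\varepsilon K}$.*

(b) *On a slice of $R_a$, the function $2K\mathcal L\bar Z$ is bounded above by a function of size $O(1/\varepsilon)$ whose average over the slice is*
$$\frac K\lambda\Big(\sum_bq(a,b)\big(Z(b)-Z(a)\big)-(m-1)Z(a)\Big)+O(\varepsilon)+o(1).\tag{15}$$
*When $Z=H$, the average of $2K\mathcal L\bar H$ itself is given by* (15).

*Proof.* Write $Z^h(\xi)=\Phi(\xi,hr)$, where $\Phi(\xi,\rho)=\int Z(\xi+\rho z)\kappa(z)\,dz$. Since $Z$ is Lipschitz, the derivatives of $\Phi$ of order $i\ge1$ are $O(\rho^{1-i})$.

(a) Suppose a vertex $u$ attains $H$ at a point within $2hr$ of $\xi$. Then $\langle\xi,u\rangle\le H(\xi)+O(hr)$, so (13) gives $\sum p_a(\langle a,u\rangle-1)\lesssim hr$.

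Hence there is $c_4$ such that $p_a\ge c_4hr$ implies $\langle a,u\rangle=1$ for all such $u$. In that case $\partial_a\Phi=1$ in a neighborhood of $(\xi,hr)$. It follows that $\partial_aH^h=1+O(h)$ and $\partial_a^2H^h=O(h/r)$.

When $p_a<c_4hr$ we use $p_a|\partial_a^2H^h|\lesssim p_a/(hr)$. The integral of this against $dh/h$ over those $h$ is $O(1)$. This proves (a).

(b) Close to the ray through $a$, the minimum defining $Z$ may be taken over the vertices of the facet belonging to $a$. For this proof, redefine $Z$ everywhere by that restricted minimum. This changes neither $Z(a)$ nor $Z(b)$ when $q(a,b)>0$, and now $\partial_a\Phi\equiv Z(a)$.

For $b\in A\setminus\{a\}$, the zero set of $\langle b-a,\cdot\rangle$ on $Q_a$ is a proper face of $Q_a$, possibly empty. Each facet of $Q_a$ defines a *class*, consisting of the $b$ that have it as zero set. Within a class the vectors $b-a$ are positive multiples of each other, and exactly one member belongs to $A_0$.

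Put $e_b=\langle b-a,\eta\rangle$. Call a point of the slice *exceptional* if $\{b:e_b\le3\varepsilon K\}$ is not contained in one class. For small $\varepsilon$, the point $\eta/\lambda$ is then within $O(\varepsilon)$ of a face of codimension at least two in $Q_a$. So exceptional points have relative volume $O(\varepsilon^2)$. On them we use the upper bound zero from (14). When $Z=H$, they contribute $O(\varepsilon)$ to the average by part (a).

At any other point, choose a class containing $\{b:e_b\le3\varepsilon K\}$. Let $b$ be its member nearest to $a$, and write its members as $b'=a+t_{b'}(b-a)$. Summing over the class, put $y=\sum t_{b'}p_{b'}$ and $\tilde y=\sum t_{b'}^2p_{b'}$. By (12),
$$\tilde y/y=1+o(1),\qquad\log(y/r)=-e_b+o(w).$$
Modulo $a$, the vector $\xi$ equals $yb+O(re^{-3\varepsilon K+o(w)})$.

Put $\phi(s)=\Phi(sb,1)$. The function $\partial_b^2\Phi(\cdot,1)$ is Lipschitz and is invariant under translation along $a$. It vanishes within distance one of $sb$ once $s$ exceeds a constant, because the minimizing vertices there all minimize $\langle b,\cdot\rangle$. Therefore
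$$2\mathcal LZ^h=\frac{\tilde y}{hr}\,\phi''\Big(\frac y{hr}\Big)+O(e^{-w/2}).$$
The error includes three terms:

- $O(h)$ from the direction $a$;
- $O(\sum_{b'\ne a}p_{b'}/r)$ from differentiating the bandwidth $hr$ in the other directions;
- $e^{-\varepsilon K+o(w)}$ from the points outside the class.

Integrating over $h$ gives
$$2K\mathcal L\bar Z=\frac1\varepsilon\int_{(y/r)e^{\varepsilon K}}^{(y/r)e^{2\varepsilon K}}\phi''(s)\,ds+o(1).$$
This is always $O(1/\varepsilon)$, and it is $o(1)$ unless $\varepsilon K-w\le e_b\le2\varepsilon K+w$. When $\varepsilon K+w\le e_b\le2\varepsilon K-w$, it equals
$$\varepsilon^{-1}\big(Z(b)-\langle b,u_*\rangle\big)+o(1),\qquad u_*=\nabla_\xi\Phi(0,1).$$

Let $b_0=a+t_0(b-a)$ be the member of the class in $A_0$. The strip just described has relative volume $t_0q(a,b_0)\varepsilon K/\lambda+O(\varepsilon^2)+o(1)$. Since $\langle a,u_*\rangle=Z(a)$, we have $t_0(Z(b)-\langle b,u_*\rangle)=Z(b_0)-\langle b_0,u_*\rangle$. The average over the slice is therefore
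$$\frac K\lambda\sum_{b_0}q(a,b_0)\big(Z(b_0)-\langle b_0,u_*\rangle\big)+O(\varepsilon)+o(1).$$
By (4), this is (15). $\square$

### A.4. Averaging over Slices

Introduce the clock $d\nu=dt/(2K\bar H)$. By Lemma 7, the expected $\nu$-time before $\tau$ is $\lesssim M$, and the part of it spent outside the sets $R_a$ is $o(1)$.

**Lemma 9.** *Let $Y$ be a measurable function on $R_a$ with $|Y|\le1$, and let $Y^\natural$ be its average over each slice. Uniformly in $Y$ and in the starting point in $D$,*
$$E\int_0^\tau(Y-Y^\natural)1_{R_a}\,d\nu=o(1).$$

*Proof.* Let $g(\theta)$ be the density, with respect to $d\theta$, of the expected occupation measure before $\tau$. Set $g=0$ outside $D$.

By the second form in (8), $g$ is the Green function of a symmetric elliptic operator with smooth coefficients. It vanishes on the boundary and tends to infinity at the starting point. The flux of $-\frac12V^{-1}\nabla_\theta g$ through almost every positive level set is one. Let $\tilde g$ be $g$ truncated to the interval $[e^{-K^2},e^{K^2}]$. The coarea formula gives
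$$\int\frac{[\tilde g,\tilde g]}{\tilde g}\,d\theta=4K^2.\tag{16}$$

Next apply the Aleksandrov maximum principle [8, Theorem 9.1] to the first form in (8). Since $d\mu=\det V\,d\theta$, it gives, for smooth $h\ge0$,
$$\int hg\,d\theta\lesssim\Big(\int_D\frac{h^d}{\det V}\,d\mu\Big)^{1/d}=\Big(\int_Dh^d\,d\theta\Big)^{1/d}.$$
Hence $\int g^{d/(d-1)}\,d\theta\lesssim1$.

Put $P=p_0/p_a$. It is constant on slices, and on $R_a$ we have $P\le e^{O(MK)}$ and $P\bar H=1+o(1)$. The volume of $R_a$ is polynomial in $K$. So the preceding bound and Lemma 7 give
$$\int_{R_a}|g-\tilde g|P\,d\theta=o(1),\qquad\int_{R_a}\tilde gP\,d\theta\lesssim MK.$$

Let $e$ be a unit vector in $\theta$-space tangent to the slices. Only the points $b\ne a$ contribute to $e^TVe$, so $e^TVe\lesssim e^{-w/2}/P$ on $R_a$. Also $\langle e,\nabla_\theta\tilde g\rangle^2\le(e^TVe)[\tilde g,\tilde g]$. By the Cauchy–Schwarz inequality and (16), the gradient along slices satisfies
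$$\int_{R_a}|\nabla_{\rm slice}\,\tilde g|\,P\,d\theta\lesssim(MK)^{1/2}Ke^{-w/4}.$$

On a convex set, the $L^1$ Poincaré inequality holds with constant at most the diameter [1]. Slices have diameter $O(MK)$. Hence $\int_{R_a}|\tilde g-\tilde g^\natural|P\,d\theta=o(1)$.

Finally, $(Y-Y^\natural)\tilde g^\natural P$ integrates to zero on every slice, and the lemma follows. $\square$

### A.5. Crossing a Range of Depths

Say a point is *lodged* if $\sum_{b\ne a}p_b\le r/k$ for some trap $a$ with $f^-_a>0$.

**Lemma 10.** *There is a constant $c_5$, independent of $M$, such that the following hold for large $K$ when the diffusion starts at depth $K$.*

(a) *The probability of reaching depth $(M+1)K$ with $\mu'$ in $O_K$ throughout is at most $c_5M^{-\gamma(G)}$ if $G$ has a trap. Otherwise it is $o(1)$.*

(b) *Suppose the start is lodged and $\mu'$ lies in a fixed compact subset of $\operatorname{rint}G$. With probability at least $M^{-\gamma(G)}/c_5$, the diffusion reaches a lodged point of depth between $MK/3$ and $(M+1)K$ before $\mu'$ has moved by $1/K$.*

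*Proof.* By Lemma 6 we may assume the start is in $D$. Put $\sigma=-K^{-1}\log\bar H=k/K+o(1)$. Let $\psi$ be smooth and nonincreasing, equal to one on $(-\infty,M/2]$ and zero on $[M,\infty)$, with $|\psi'|\le4/M$.

Lemma 8(a) and Euler's identity give $[\bar H,\bar H]=\bar H(1+o(1))$. Therefore
$$2K\bar H\mathcal L\sigma=1+o(1),\qquad K\bar H[\sigma,\sigma]=o(1).$$
Dynkin's formula now gives
$$E\big(1-\psi(\sigma(\tau))\big)=E\int_0^\tau|\psi'(\sigma)|\,d\nu+o(1).\tag{17}$$

The probability in (a) is at most (17) plus $o(1)$. Indeed, exit at depth $K/2$ has probability at most $e^{-K/2}$. After an exit with $\ell_j=e^{-w}r$, Lemma 6 shows that $r$ is halved with probability $o(1)$. If there are no traps, (17) is $o(1)$ by Lemma 7, and we are done.

Suppose then that there are traps. Choose a sign, and put
$$f=f^\pm,\qquad F=\pm(H_\pm-H)/\vartheta,\qquad\bar F=\pm(\bar H_\pm-\bar H)/\vartheta,\qquad U=\bar F/\bar H.$$
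The function $F$ is nonnegative on $T$. It vanishes on $\partial T$, because no trap can occur in a representation of a boundary point. Hence $0\le U\lesssim1$ on $D$, and $U=o(1)$ where some $\ell_j=e^{-w}r$. On $R_a$ we have $U=f_a+o(1)$ and $\sigma=\lambda/K+o(1)$.

Since $U$ is homogeneous of degree zero, Lemma 8(a) gives
$$[\bar H,U]=\sum p_a(\partial_a\bar H-1)\,\partial_aU=O(e^{-\varepsilon K}).$$
Put $\chi(\sigma)=\sigma^{\gamma(G)}\psi(\sigma)$ and $W=\chi(\sigma)U$. The product rule yields
$$2K\bar H\mathcal LW=\chi'(\sigma)U+\chi(\sigma)\,\Xi+o(1),\qquad\pm\Xi=\frac{2K}\vartheta\big(\mathcal L\bar H_\pm-(1\pm\vartheta U)\mathcal L\bar H\big).$$

By (14) and Lemma 8(a), $\pm\Xi\le O(1/\varepsilon)$ throughout $D$. By Lemma 8(b), on $R_a$ it is bounded above by a function of size $O(1/\varepsilon)$ with slice average
$$\pm(K/\lambda)(\Lambda f)_a+O(\varepsilon)+o(1).$$
The terms containing $m-1$ have cancelled.

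Now apply Dynkin's formula, Lemmas 7 and 9, and (9). We obtain
$$\pm\big(EW(\tau)-W(0)+I\big)\le c_M\varepsilon+o(1),\tag{18}$$
where $c_M$ may depend on $M$ and
$$I=E\int_0^\tau\sigma^{\gamma(G)}|\psi'(\sigma)|\sum_{a\in B}f_a1_{R_a}\,d\nu.$$
Given $M$, choose $\varepsilon$ to make $c_M\varepsilon$ as small as needed.

With the upper sign, (18) gives $I\lesssim1$. Since $f^+>0$ on $B$, the right side of (17) is $\lesssim M^{-\gamma(G)}$ for large $K$. This proves (a).

With the lower sign and a lodged start, $W(0)\ge c$. By Lemma 4, $\mu'$ moves by $1/K$ with probability $o(1)$. Thus each part of $\partial D$ either is reached with probability $o(1)$ or has $W=o(1)$, and (18) gives $I\ge c$.

The integrand of $I$ is $\lesssim M^{\gamma(G)-1}$. It is supported on lodged points whose depth is in the stated range. After such a point is first hit, the expected remaining $\nu$-time is $\lesssim M$. This proves (b). $\square$

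### A.6. The Last Generations

Lemma 5 applies only down to a depth that is a small multiple of $\log n$. Beyond that we work with the chain itself.

**Lemma 11.** *Fix a trap $a$ and $\beta>0$. Suppose the chain starts at depth $K\in[\beta\log n,\frac12\log n]$, with $\xi/|\xi|=a/|a|+o(1)$ and $\mu'$ in a fixed compact subset of $\operatorname{rint}G$. Then $\operatorname{pr}(\mu_N\in\operatorname{rint}G)$ is bounded away from zero as $n\to\infty$.*

*Proof.* Throughout, stop the chain if it reaches $\partial C$, if its depth falls below $K/2$, or if $\mu'$ leaves a slightly larger compact subset of $\operatorname{rint}G$. The last two events have probability $o(1)$.

Choose $\varepsilon_1>0$ with $(1-2\varepsilon_1)(2+\varepsilon_0)>2$, and take $\varepsilon\le\min(\varepsilon_0,\varepsilon_1)/8$. Fix $u_a\in\operatorname{rint}Q_a$, so that $\langle b,u_a\rangle>1$ for all $b\in A\setminus\{a\}$. Put $\rho=\langle\xi,u_a\rangle\asymp r$. On $T$, the function $\rho-H$ is nonnegative and vanishes only on the ray through $a$.

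*First stage.* Put $v=1-\bar H/\rho\ge0$, which is $o(1)$ at the start. By (13),
$$\sum_{b\ne a}p_b(\langle b,u_a\rangle-1)=\rho\big(v+O(e^{-\varepsilon K})\big).$$
By Lemma 8(a), $\rho\,\partial_bv=\langle b,u_a\rangle(1-v)-1+O(e^{-\varepsilon K})$ unless $p_b\lesssim re^{-\varepsilon K}$. So when $v$ is small,
$$\rho[v,v]\ge cv-O(e^{-\varepsilon K}),\qquad|[\rho,v]|+|\rho\mathcal Lv|\lesssim v+1/K.$$
The last bound uses $\rho\mathcal Lv=-\mathcal L\bar H-[\rho,v]$.

Let $W=\rho^{-L/K}(v_0-v)_+^4$, where $v_0$ is a small constant and $L$ a large one. For $v<v_0$,
$$\rho^{1+L/K}\mathcal LW\ge\frac{cL}K(v_0-v)^4+(v_0-v)^2\big(cv-O(v_0v)-O(1/K)\big).$$
Take $v_0$ small enough to absorb the term $O(v_0v)$. The right side is then nonnegative for $v\ge v_0/2$ and large $K$. It is nonnegative for $v\le v_0/2$ if $L$ is large enough. Hence $\mathcal LW\ge0$.

Run the chain until $\rho\le n^{\varepsilon_1-1}$. Since $K\ge\beta\log n$, the function $W$ is bounded during this stage. By Bernstein's inequality, a step changes $\xi$ by more than a small multiple of $\rho$ with probability at most $\exp(-cn^{\varepsilon_1})$. We count such a step as failure.

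Steps in $\xi$ have third absolute moment $\lesssim(\rho/n)^{3/2}$, and $|\nabla^3W|=O(\rho^{-3}e^{4\varepsilon K})$. So the conditional mean change of $W$ is at least $-O(n^{-\varepsilon_1/4})/(n\rho)$. The same expansion for $-\log\rho$ shows that $E\sum_j1/(n\rho(\mu_j))\lesssim\log n$.

The total error is therefore $o(1)$, and the final value of $W$ has mean at least $v_0^4-o(1)$. With probability bounded away from zero, the chain thus reaches an interior point with $\rho=\rho_0\asymp n^{\varepsilon_1-1}$ and $v<v_0$.

*Second stage.* Give an observation the score $\langle b,u_a\rangle-1$ if it projects to $b\in A$, and the score zero if it lies in $G$. Let $S_j$ be the average score in sample $j$.

By the dual description of $H$, we have $(\rho-H)(\mu_j)\le S_j$. By (13), the conditional mean of $S_{j+1}$ is at most $(\rho-H)(\mu_j)+O(\rho^{1+\varepsilon_0})$. The last term is $o(1/n)$ while $\rho\le n^{2\varepsilon_1-1}$.

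Starting with the next sample, run until $S_j=0$, or $S_j\ge\sqrt{v_0}\,\rho_0$, or $\rho\notin(\rho_0/2,2\rho_0)$. Before then, $\xi$ stays close to the ray through $a$, so the chain is interior.

The first value of $\sqrt{S_j}$ has mean $\lesssim\sqrt{v_0\rho_0}$. Nonzero values of $S_j$ are at least $c/n$, so by (10) the process $\sqrt{S_j}$ has drift at most $-c/(n\sqrt{\rho_0})$. The second way of stopping therefore has probability $\lesssim v_0^{1/4}$.

The expected number of steps is $\lesssim1+n\sqrt{v_0}\,\rho_0$. By Chebyshev's inequality, the third way of stopping has probability $\lesssim\sqrt{v_0}+o(1)$. For small $v_0$, we reach $S_j=0$ with $\rho\asymp\rho_0$ with probability at least $1/2$.

*Third stage.* While $S_j=0$, the vector $\xi$ is a multiple of $a$. So $\mu_j$ is either interior or in $\operatorname{rint}G$. The next sample has positive score with probability $\lesssim n\rho^{1+\varepsilon_0}$.

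Put $\rho_1=n^{2\varepsilon_1-1}$. The martingale $\rho$ reaches $\rho_1$ with probability $o(1)$. By Lemma 4, it leaves $(0,\rho_1)$ in an expected number of steps $\lesssim n\rho_1$. A positive score appears before then with probability $\lesssim n^2\rho_1^{2+\varepsilon_0}=o(1)$. So with probability $1-o(1)$, the chain passes directly from the interior to $\operatorname{rint}G$. $\square$

### A.7. The Main Results

*Proof of Theorem 2, lower bound.* Let $G$ have a trap, and fix $M$. Choose an open set of lodged points of large fixed depth, with $\mu'$ in a small ball inside $\operatorname{rint}G$. By ellipticity, the diffusion reaches this set with positive probability.

Put $\beta=\alpha/(3M+3)$. Apply Lemma 10(b) repeatedly until the depth is at least $\beta\log n$. This takes at most $\log\log n/\log(M/3)+O(1)$ applications. The displacements of $\mu'$ have a small sum, so $\mu'$ stays in a fixed compact subset of $\operatorname{rint}G$.

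Let $E_0$ be the set of lodged points with $\mu'$ in that compact set and depth between $\beta\log n$ and $(\alpha/3)\log n$. We have shown that the diffusion hits $E_0$ with probability at least
$$(\log n)^{-\gamma_M+o(1)},\qquad\gamma_M=\frac{\gamma(G)\log M+\log c_5}{\log(M/3)}.$$

The set $E_0$ is at distance $\gtrsim n^{-\alpha/3}$ from $\partial C$. By Lemma 5(b), the chain comes within $n^{-\alpha}$ of it with a probability satisfying the same bound. From there Lemma 11 applies, with $\beta/2$ in place of $\beta$.

Letting $M\to\infty$ proves (6), and hence the lower bound in (5). $\square$

*Proof of Theorem 2, upper bound.* Let $\Sigma$ be the union of the faces of codimension at least two, and let $\gamma_0\le\gamma$ be finite and positive. We claim that
$$\operatorname{pr}\big(\operatorname{dist}(\mu(\zeta),\Sigma)\le e^{-L}\big)\le L^{-\gamma_0+o(1)},\qquad L\to\infty.\tag{19}$$
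Given this, Lemma 5(a) with $h(\mu)=(1-n^{\alpha/8}\operatorname{dist}(\mu,\Sigma))_+$ gives the upper bound in (5).

Fix a large $M$, and put $K_i=(M+1)^i\log^2L$ for $i\ge0$. By Lemma 4, the following holds except with probability $\lesssim\sum_ie^{-K_i/8}$, which is smaller than any power of $L$:

$(*)$ For every $i$, once the path is within $e^{-K_i/2}$ of $\partial C$, it stays within $e^{-K_i/16}$ of $\mu(\zeta)$.

Assume $(*)$ and the event in (19). For each facet $j$ of $C$, let $d_j$ be minus the logarithm of its facet function at $\mu(\zeta)$. At least two of these are at least $L$.

Call $i$ *good* if $K_{i+2}<L$ and no $d_j$ lies in $[K_i/\log^3K_i,\ K_{i+2}]$. Each facet spoils $O(\log\log L)$ indices. So there are $(1-o(1))\log L/\log(M+1)$ good ones.

For good $i$, let $G_i$ be the intersection of the facets with $d_j>K_{i+2}$. For large $L$, this is a nonempty face of codimension at least two, at distance $O(e^{-K_{i+2}})$ from $\mu(\zeta)$. The facets not containing it have $d_j<K_i/\log^3K_i$.

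The depth relative to $G_i$ must therefore pass from its first visit to $K_i$ to its first visit to $K_{i+1}$. By $(*)$, the coordinate $\mu'$ lies in $O_{K_i}$ during this passage.

These passages occur in the order of their indices. This is clear for $i<i'$ with $G_i=G_{i'}$. If $G_i\ne G_{i'}$, some $d_j$ lies between $K_{i+2}$ and $K_{i'}$. When passage $i'$ begins, $(*)$ then shows that the depth relative to $G_i$ is already at least $K_{i+2}/16-O(1)>K_{i+1}$.

The list of good indices and their faces is determined by the positions of the $d_j$ among $O(\log L)$ fixed numbers. So it has $(\log L)^{O(1)}$ possible values. For each value, apply the strong Markov property and Lemma 10(a) at the start of each passage. This bounds the probability in (19) by
$$L^{o(1)}\big(c_5M^{-\gamma_0}\big)^{(1-o(1))\log L/\log(M+1)},$$
where $c_5$ is taken large enough to serve for all faces. Letting $M\to\infty$ proves (19). $\square$

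*Proof of Corollary 3.* We use induction on $d$. The case $d=1$ is trivial.

It is enough to consider starting points that converge, as $n\to\infty$, to a point of $\operatorname{int}C$. By Lemma 5(a) and the continuity of $\mathcal L$-harmonic functions, $\mu_N$ converges in distribution to $\mu(\zeta)$. By (19), $\mu(\zeta)\notin\Sigma$ almost surely.

So for large $n$, with probability as close to one as we wish, $\mu_N$ lies in a fixed compact subset of the union of the relative interiors of the facets. From then on, the chain is the bootstrap chain of the LCM of that facet, and the induction hypothesis applies. $\square$
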